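# EMPIRICAL BAYES REGRET AND THE ESTIMATION OF THE PRIOR: GENERAL CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider any dominated family of distributions and any measurable function $\lambda$ of the parameter with values in $[0,1]$. Let $R_n$ be the minimax regret, over all priors, of empirical Bayes estimation of $\lambda$ under squared error. Let $D_n$ be the minimax Wasserstein risk of estimating the prior law of $\lambda$. We prove that

$$D_n\le \frac{C}{\log n}\,\log\Big(1+\sqrt{\frac{1+nR_n}{\log n}}\Big)$$

with an absolute constant $C$. Over all problems with $nR_n\le T$, where $1\le T\le n$, the resulting bound is sharp up to a constant. We also convert any sequence of estimators whose regret tends to zero uniformly into an estimator of the whole posterior law of $\lambda$, without using the likelihood. Regret $O(n^{-q})$, $0<q<1$, yields the rate $1/\log\log n$, which is best possible in general. Two consequences are that identifiability of the posterior law is necessary for asymptotic optimality, and that $R_n$ is at least of order $(\log n)/n$ in every $L^1$-analytic family on a compact interval when $\lambda$ is continuous and not constant.

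*Key words and phrases.* Empirical Bayes estimation, regret, deconvolution, identifiability, van Trees inequality.

**1. Introduction.** Consider a jointly measurable family of densities $f(x\mid\theta)$ with respect to a $\sigma$-finite measure, with $\theta$ in a measurable space $\Omega$. A measurable function $\lambda(\theta)$ is to be estimated under squared error. Except at the end of Section 4 we assume $0\le\lambda\le1$. For a prior $G$ put

$$f_G(x)=\int f(x\mid\theta)\,dG(\theta),\qquad g_G(x)=\int\lambda(\theta)f(x\mid\theta)\,dG(\theta).$$

The Bayes estimator is $d_G=g_G/f_G$, with $0/0=0$, and its risk is $B(G)$. Integrals over the sample space are written without the dominating measure.

Let $x_1,\dots,x_n$ be independent with density $f_G$. An empirical Bayes estimator $d_n(x)=d_n(x_1,\dots,x_n;x)$, which we take to have values in $[0,1]$, has Bayes risk $B_n$. Its regret and the minimax regret are

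$$B_n-B(G)=E\int(d_n-d_G)^2f_G,\qquad R_n=\inf_{d_n}\sup_G\{B_n-B(G)\}. \tag{1.1}$$

The supremum is over all priors on $\Omega$. A sequence $\{d_n\}$ is asymptotically optimal if its regret tends to zero for every $G$.

The problem is due to Robbins (1956). Sufficient conditions for asymptotic optimality were given by Robbins (1964) and Deely and Zimmer (1976). Lin (1975) obtained polynomial rates in exponential families by assuming that $g_G$ is a linear combination of derivatives of $f_G$, so that $G$ need not be estimated. Efron (2014) calls this approach $f$-modeling, and Torres (2026) studies such identities in more general models. Singh (1979) came close to the rate $n^{-1}$ and conjectured that it cannot be attained in exponential families.

For normal and Poisson means in a bounded interval, $nR_n$ is now known to be of order $(\log n/\log\log n)^2$; see Polyanskiy and Wu (2021) and Chen and Wu (2026). The work closest to ours is that of Kang, Polyanskiy and Teh (2026). In these two models they find the rates for polynomial and Hölder functions of the mean, and they use them to explain why the regret is nearly parametric although the prior can be recovered only at a logarithmic rate.

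These results leave open how far the estimation of $G$ can really be avoided. To make the question precise, let $Q_G$ be the prior law of $\lambda(\theta)$ and $Q_{G,x}$ its posterior law. Let $\mathscr L$ be the class of 1-Lipschitz functions on $[0,1]$ vanishing at 0, and put

$$W(Q,Q')=\sup_{\phi\in\mathscr L}\int\phi\,d(Q-Q'),\qquad D_n=\inf_{Q_n}\sup_G E\,W(Q_n,Q_G), \tag{1.2}$$

where $Q_n$ is based on $x_1,\dots,x_n$. We ask how large $D_n$ can be when $R_n$ is small. With no assumption on the family, the answer includes the following.

| If $R_n$ is at most of order | then $D_n$ is at most of order |
|---|---|
| $(\log n)^a/n,\quad 0\le a\le1$ | $(\log n)^{(a-3)/2}$ |
| $(\log n)^a/n,\quad a>1$ | $\log\log n/\log n$ |
| $n^{-q},\quad 0<q<1$ | $1/\log\log n$ |

Each order is attained. For $a<1$ our example depends on $n$, and in the other cases it is a fixed problem.

Read in the other direction, our inequalities give lower bounds on the regret from approximation properties of the family alone. They recover the sharp normal and Poisson lower bounds and extend them to every continuous nonconstant $\lambda$. They also show that the minimax form of Singh's conjecture depends only on smoothness, and not on the exponential structure.

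In Section 2 we construct an estimator of the posterior from an arbitrary estimator of its mean. The rates are proved in Section 3. Section 4 shows that they are sharp and that the boundedness of $\lambda$ cannot be dropped.

**2. Empirical Bayes estimation of the posterior.** Suppose that we are given estimators $\{d_m\}$ and a concave function $\rho$ on $[0,\infty)$ such that

$$\rho(u)\ge2u,\qquad \sup_G\{B_m-B(G)\}\le\rho(1/m),\quad m=1,2,\dots. \tag{2.1}$$

Such a function is nondecreasing, and $\rho(bu)\le b\rho(u)$ for $b\ge1$. Write $\rho_t$ for its $t$-fold iterate and put

$$K_n=\min\{t:\rho_t(1/n)>1\}.$$

Then $1\le K_n\le1+\log_2n$. If $\rho(u)$ is of order $u^q$ near zero, with $0<q<1$, then $K_n$ is of order $\log\log n$. If it is of order $u\log^a(1/u)$, with $a>0$, then $K_n$ is of order $\log n/\log\log n$.

Let $\ell=(1+\lambda)/2$, $z_t=\int\ell^t\,dG$ and $dG_t=\ell^t\,dG/z_t$. Let $a_t(x)$ be the posterior mean of $\ell^t$ under $G$. By Bayes' formula,

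$$f_{G_t}=a_tf_G/z_t,\qquad a_{t+1}=a_t(1+d_{G_t})/2. \tag{2.2}$$

Thus, if each observation $x_j$ is retained with probability $a_t(x_j)$, the retained observations form a sample for the prior $G_t$. The given estimator, applied to that sample, estimates the factor which leads from $a_t$ to $a_{t+1}$. Recovering a distribution from the means of its successive tilts is familiar from stochastic localization (Eldan (2013)). Here the data for the tilted priors are produced from the original sample.

Since $a_t$ is only estimated, the retained observations need not follow any mixture density. We therefore first make $\{d_m\}$ stable, using medians over blocks (Nemirovsky and Yudin (1983)) and the selection rule of Lepski (1990).

Given $y_1,\dots,y_\nu$, define a function $S$ as follows. If $\nu\le1$, set $S=0$. Otherwise let $N=\lfloor\nu/2\rfloor$, and let $m,m'$ range over the numbers $1,2,4,\dots$ not exceeding $N$. Form $\lfloor N/m\rfloor$ disjoint blocks of size $m$ from $y_1,\dots,y_N$. Let $M_m(x)$ be the lower median of the values of $d_m(x)$ computed from these blocks. Put

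$$r_m=13\,\rho(1/m)^{1/2},\qquad \|u\|_N^2=N^{-1}\textstyle\sum_{i=N+1}^{2N}u(y_i)^2,$$

and

$$S=M_{\hat m},\qquad \hat m=\max\{m':\|M_m-M_{m'}\|_N\le3r_m\text{ for all }m\le m'\}. \tag{2.3}$$

Now take from $x_1,\dots,x_n$ disjoint batches of sizes $n_t=\lfloor n/2^{t+1}\rfloor$, $t\ge0$. Start with $\hat a_0=1$. Given $\hat a_t$, retain each $x_j$ of batch $t$ independently with probability $\hat a_t(x_j)$. Let $S_t$ be the function (2.3) computed from the retained observations, and set

$$\hat a_{t+1}=\hat a_t(1+S_t)/2. \tag{2.4}$$

Finally, for an integer $k\ge1$, let $Q_{n,x}$ be a measurably chosen law $Q$ on $[0,1]$ which minimizes

$$\sum_{t=1}^k\Big\{\int\Big(\frac{1+u}2\Big)^t dQ(u)-\hat a_t(x)\Big\}^2. \tag{2.5}$$

The construction uses only $\{d_m\}$ and $\rho$. Its randomization can be averaged out, since all the losses below are convex.

**3. Rates of convergence.** The letters $c$ and $C$ denote positive constants which may change from line to line. They are absolute unless otherwise stated. We write $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. Recall that $H^2(p,p')\le\|p-p'\|_1$, and that the total variation distance between the $m$-fold products is at most $m^{1/2}H(p,p')$.

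LEMMA 3.1. *Assume* (2.1). *Let $y_1,\dots,y_\nu$ be independent with an arbitrary density $p$. For any prior $G$, with $\eta=H^2(p,f_G)$,*

$$E\int(S-d_G)^2f_G\le C\rho\big(\eta+(\nu+1)^{-1}\big).$$

PROOF. The assertion is trivial if $\nu\le1$ or $\eta>1/400$, so exclude these cases. In this proof $\|\cdot\|$ is the norm of $L^2(p)$. For $|u|\le1$,

$$\|u\|^2\le2\int u^2f_G+2\eta,\qquad \int u^2f_G\le2\|u\|^2+2\eta. \tag{3.1}$$

Let $m_0$ be the largest power of 2 with $m_0\le N$ and $m_0\eta\le1/400$, and let $m\le m_0$. Call a block good if its estimator satisfies $\int(d_m-d_G)^2f_G\le20\rho(1/m)$. Under $f_G$ this has probability at least $19/20$, by Markov's inequality. Under $p$ it therefore has probability at least $9/10$. By (3.1), a good block has $\|d_m-d_G\|^2\le41\rho(1/m)$.

By Hoeffding's inequality, at least three quarters of the blocks are good, except with probability $e^{-N/(50m)}$. At each $x$, at least half of the blocks give a value at least as far from $d_G(x)$ as the median is. At least a quarter of all the blocks then have this property and are good. Hence

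$$\|M_m-d_G\|^2\le164\rho(1/m)\le r_m^2. \tag{3.2}$$

For a fixed function $u$ with $|u|\le1$,

$$\Pr\big\{\big|\|u\|_N-\|u\|\big|>m^{-1/2}\big\}\le2e^{-N/m}. \tag{3.3}$$

This follows from the Chernoff–Hoeffding bound, because the Kullback–Leibler divergence between Bernoulli laws with means $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$.

Let $A_m$ be the event that (3.2) holds and that the two norms of $M_m-M_{m'}$ differ by at most $r_m$ for every $m'\ge m$. Applying (3.3) conditionally on $y_1,\dots,y_N$ gives

$$\Pr(A_m^c)\le e^{-N/(50m)}+2\log_2(N/m)e^{-N/m}\le Ce^{-N/(50m)}.$$

Suppose that $A_m$ holds for all $m\le m_1$, where $m_1\le m_0$. Then $m_1$ satisfies the condition in (2.3), so $\hat m\ge m_1$. It follows that $\|S-M_{m_1}\|\le4r_{m_1}$ and $\|S-d_G\|\le5r_{m_1}$. Take $m_1=2^{-i}m_0$, so that $r_{m_1}^2\le2^ir_{m_0}^2$. Summing the exceptional probabilities, we obtain

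$$\Pr\{\|S-d_G\|^2>25\cdot2^ir_{m_0}^2\}\le Ce^{-2^i/50},\qquad i\ge0.$$

For $2^i>m_0$ the event is empty. Thus $E\|S-d_G\|^2\le C\rho(1/m_0)$. Since $1/m_0\le800\{\eta+(\nu+1)^{-1}\}$, the second inequality of (3.1) finishes the proof. ∎

LEMMA 3.2. *For $\phi\in\mathscr L$ and $k\ge1$ there is a polynomial $P$ of degree at most $k$ such that $|\phi-P|\le C/k$ on $[0,1]$ and $|P^{(j)}|\le C(4k)^j$ on $[-1,1]$ for every $j\ge0$.*

PROOF. Extend $\phi$ continuously by constants to $[-2,2]$, and obtain $P$ from Jackson's theorem on that interval. Then $|P|\le C$ there. Bernstein's bound $|P(2\cos w)|\le Ce^{k|\operatorname{Im}w|}$ gives $|P(z)|\le Ce^{k|\operatorname{Im}z|}$ for $|z|\le3/2$. For $1\le j\le k$, apply Cauchy's estimate on circles of radius $j/(2k)$. ∎

The estimators of Section 2 have the following rates. The passage from moments to the distance $W$ is standard; see Kong and Valiant (2017).

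THEOREM 3.1. *Assume* (2.1), *and take $k=\lceil cK_n\rceil$ in* (2.5), *with $c$ a sufficiently small absolute constant. Then, for every prior $G$,*

$$E\int(\hat a_t-a_t)^2f_G\le C^t\rho_t(1/n),\qquad t\ge1, \tag{3.4}$$

$$E\int W(Q_{n,x},Q_{G,x})f_G(x)\le C/K_n. \tag{3.5}$$

*Moreover, $D_n\le C/K_n$.*

PROOF. Put

$$\eta_t=z_t^{-1}\int(\sqrt{\hat a_t}-\sqrt{a_t})^2f_G,\qquad \hat z_t=\int\hat a_tf_G\ge2^{-t}.$$

Condition on the stages before $t$. The number $\nu_t$ of retained observations is binomial with parameters $n_t$ and $\hat z_t$. Hence

$$E(\nu_t+1)^{-1}\le\{(n_t+1)\hat z_t\}^{-1}\le2\cdot4^t/n.$$

Given $\nu_t$, these observations are independent with density $p_t=\hat a_tf_G/\hat z_t$. In a normed space, $u/\|u\|$ and $v/\|v\|$ are at distance at most $2\|u-v\|/\|v\|$. Therefore $H^2(p_t,f_{G_t})\le4\eta_t$.

On $[0,1]$ the function $s\mapsto\{(1+s)/2\}^{1/2}$ is at most 1 and has Lipschitz constant $8^{-1/2}$. Also $z_{t+1}\ge z_t/2$. Comparing (2.2) with (2.4), we get

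$$\eta_{t+1}\le4\eta_t+\tfrac12\int(S_t-d_{G_t})^2f_{G_t}.$$

Let $e_t=E\eta_t+4^t/n$. Lemma 3.1, applied to $G_t$, and Jensen's inequality give

$$e_{t+1}\le4e_t+C\rho(4e_t)\le C\rho(e_t),\qquad e_0=1/n.$$

By induction, $e_t\le C^t\rho_t(1/n)$. The left side of (3.4) is at most $4e_t$, which proves (3.4).

For (3.5) we may assume $K_n\ge2$, so that $k<K_n$. Expand the polynomial of Lemma 3.2 in powers of $(1+u)/2$. By Taylor's formula at $-1$, the absolute values of its coefficients sum to at most $Ce^{8k}$. Since $Q_{G,x}$ is a candidate in (2.5),

$$W(Q_{n,x},Q_{G,x})\le C/k+Ce^{8k}\Big[\sum_{t=1}^k\{\hat a_t(x)-a_t(x)\}^2\Big]^{1/2}.$$

Because $\rho(u)\ge2u$, we have $\rho_t(1/n)\le2^{t+1-K_n}$ for $t<K_n$. The left side of (3.5) is thus at most $C/k+C^k2^{-K_n/2}$. This is at most $C/K_n$ if $c$ is small enough.

For the last assertion let $n\ge2$ and $n'=\lceil n/2\rceil$. Then $K_{n'}\ge K_n-1$. Construct $Q_{n',x}$ from the first $n'$ observations, and average $Q_{n',x_j}$ over the others. The corresponding average of the $Q_{G,x_j}$ has expected distance at most $(n-n')^{-1/2}$ from $Q_G$, since $W$ is the $L^1$ distance between distribution functions. Convexity of $W$ and (3.5) give $D_n\le C/K_n$. ∎

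COROLLARY 3.1.1. *If $R_n\to0$, the prior and posterior laws of $\lambda(\theta)$ can be estimated uniformly consistently, in the senses of* (1.2) *and* (3.5). *If $R_n=O(n^{-q})$, $0<q<1$, both can be estimated at the rate $1/\log\log n$, and the minimax regret for a polynomial in $\lambda$ of degree $t$ is $O(n^{-q^t})$.*

PROOF. Choose $d_m$ with maximum regret at most $R_m+1/m$, a nonincreasing sequence. In the first case (2.1) holds with $\rho(u)=2u+\inf_j(R_j+1/j+ju)$. Here $\rho(0+)=0$, so $K_n\to\infty$. In the second case take $\rho(u)=2u+bu^q$ with $b$ large. ∎

In particular, suppose that $R_n\to0$, and consider any problem with finitely many actions whose losses are 1-Lipschitz functions of $\lambda(\theta)$. Acting as if $Q_{n,x}$ were the posterior costs at most twice the left side of (3.5). A uniform solution of the squared error problem therefore solves all of these problems at once.

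The identities (2.2) also give a converse to the classical existence theorems.

COROLLARY 3.1.2. *Consider the statements*

(i) $R_n\to0$;

(ii) *an asymptotically optimal sequence exists;*

(iii) $f_G$ *determines the joint law of the observation and $\lambda(\theta)$.*

*Then* (i) *implies* (ii), *and* (ii) *implies* (iii). *All three are equivalent if $\Omega$ is a compact metric space, $\lambda$ is continuous, and $\theta\mapsto f(\cdot\mid\theta)$ is continuous in $L^1$. If $\lambda$ is also one-to-one, they are equivalent to the identifiability of $G$.*

PROOF. The first implication is clear. Assume (ii), and let $f_G=f_{G'}$. The data have the same law under both priors, so (1.1) forces $d_G=d_{G'}$ almost everywhere. By (2.2), $f_{G_1}=f_{G'_1}$. Repeating the argument shows that all the posterior moments $a_t$ agree, which gives (iii).

Now assume (iii) and the additional conditions. The maps $G\mapsto f_G$ and $G\mapsto g_G$ are continuous from the weakly compact set of priors into $L^1$. Given $\varepsilon>0$, compactness and (iii) yield $\delta\in(0,\varepsilon)$ such that $\|f_G-f_{G'}\|_1\le4\delta$ implies $\|g_G-g_{G'}\|_1\le\varepsilon$. From a finite $\delta$-net of the marginals, the minimum distance estimator of Yatracos (1985) selects an $f_{G'}$ within $4\delta$ of $f_G$, with probability tending to 1 uniformly in $G$. On that event,

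$$\int(d_{G'}-d_G)^2f_G\le\|f_G-f_{G'}\|_1+\|g_G-g_{G'}\|_1\le5\varepsilon.$$

This proves (i). Finally, a continuous one-to-one $\lambda$ is a homeomorphism onto its range, so $Q_G$ determines $G$. ∎

Theorem 3.1 never gives a rate faster than $1/\log n$. To go further we show that the total regret bounds the Frobenius norm of a commutator. We shall use the following inequality of Gil' (1993), whose proof is included for completeness. From now on $\|P\|$ is the maximum of $|P|$ on $[0,1]$. For matrices, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

LEMMA 3.3. *Let $A$ be a real square matrix with all eigenvalues in $[0,1]$, and let $\gamma^2=\|A-A^\top\|_F^2/2$. For every real polynomial $P$,*

$$\|P(A)\|_{\rm op}\le\sum_{j\ge0}\|P^{(j)}\|\frac{\gamma^j}{(j!)^{3/2}}.$$

PROOF. By Schur's theorem we may take $A$ upper triangular. Let $U$ be its strictly upper triangular part, so that $\|U\|_F=\gamma$. Expanding the powers of $A$ gives

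$$P(A)_{ab}=\sum_{j\ge0}\ \sum_{a=i_0<\dots<i_j=b}U_{i_0i_1}\cdots U_{i_{j-1}i_j}\,P[A_{i_0i_0},\dots,A_{i_ji_j}].$$

The last factor is a divided difference, and is bounded in absolute value by $\|P^{(j)}\|/j!$. If $|U|$ is the matrix of absolute values, it therefore suffices to show that $\||U|^j\|_{\rm op}^2\le\gamma^{2j}/j!$.

Put $\gamma_b^2=\sum_aU_{ab}^2$. For any row vector $v$, we have $(v|U|)_b^2\le\gamma_b^2\sum_{a<b}v_a^2$. By iteration,

$$\big|v|U|^j\big|^2\le|v|^2\sum_{b_1<\dots<b_j}\gamma_{b_1}^2\cdots\gamma_{b_j}^2\le|v|^2\gamma^{2j}/j!.\qquad∎$$

Write $T_n=1+nR_n$. The next lemma is the central step.

LEMMA 3.4. *For any priors $G,G'$, any real polynomial $P$ and any $n\ge1$,*

$$\Big|\int P\,d(Q_G-Q_{G'})\Big|\le C\{H(f_G,f_{G'})+n^{-1/4}\}\sum_{j\ge0}\|P^{(j)}\|\frac{(108\,T_n)^{j/2}}{(j!)^{3/2}}. \tag{3.6}$$

PROOF. We first pass to finitely many components. Divide $[0,1]$ into $m=\lceil\sqrt n\rceil$ equal intervals. Decompose each of $G$ and $G'$ according to the interval containing $\lambda(\theta)$, and split a piece of mass $s$ into $\lceil ms\rceil$ identical parts. This gives priors $G^1,\dots,G^N$ and numbers $\omega_i$ such that

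$$G=\sum_{\omega_i>0}\omega_iG^i,\qquad G'=\sum_{\omega_i<0}|\omega_i|G^i,\qquad |\omega_i|\le1/m,\qquad N\le4m.$$

Under $G^i$, the value $\lambda(\theta)$ lies within $1/m$ of a point $t_i\in[0,1]$.

Let $\mathbf f$ and $\mathbf g$ be the column vectors with entries $f_i=f_{G^i}$ and $g_i=g_{G^i}$. Put $F=\sum f_i$, restrict all integrals to $\{F>0\}$, and define

$$\Lambda=\operatorname{diag}(t_i),\qquad \Gamma=\int\frac{\mathbf f\mathbf f^\top}F,\qquad \tau=\frac{160}m,\qquad V=\Gamma+\tau I.$$

Note that $\Gamma\mathbf 1=\mathbf 1$ and $\tau\ge\pi^2N/n$.

Next we bound the regret from below by the van Trees method (Gill and Levit (1995)). For $p\in[1,3]^N$ consider the prior proportional to $\sum p_iG^i$. Put $F_p=p^\top\mathbf f$. The marginal density is $f_p=F_p/\sum p_i$, and the Bayes estimator is $d_p=p^\top\mathbf g/F_p$. We have

$$F\le F_p\le3F,\qquad f_p\ge\frac F{3N},\qquad \nabla_pd_p=\frac{\mathbf g-d_p\mathbf f}{F_p}.$$

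This derivative also underlies the lower bounds of Polyanskiy and Wu (2021). The Fisher information of $f_p$ is the covariance matrix of $\mathbf f/F_p$, so it is at most $\Gamma/N$ in the positive semidefinite order.

Give $p$ the density $w(p)=\prod_i\cos^2\{\pi(p_i-2)/2\}$, whose information matrix is $\pi^2I$. The score $\xi=\nabla_p\log\{w(p)\prod_jf_p(x_j)\}$ then satisfies $E\xi\xi^\top\le(n/N)V$. Since $w$ vanishes on the boundary of the cube, integration by parts gives, for any $d_n$ and fixed $x$,

$$E[\{d_n(x)-d_p(x)\}\xi]=E\nabla_pd_p(x)=\alpha(x)\{\mathbf g(x)-\bar d(x)\mathbf f(x)\}.$$

Here $\alpha=E(1/F_p)\ge1/(3F)$ and $\bar d=E(d_p/F_p)/\alpha\in[0,1]$ are scalar functions which do not depend on $d_n$. By the Cauchy–Schwarz inequality, at each $x$,

$$E(d_n-d_p)^2\ge\frac N{9nF^2}(\mathbf g-\bar d\mathbf f)^\top V^{-1}(\mathbf g-\bar d\mathbf f).$$

Multiply by $F/(3N)$ and integrate. As $d_n$ is arbitrary, we get

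$$\int\frac{(\mathbf g-\bar d\mathbf f)^\top V^{-1}(\mathbf g-\bar d\mathbf f)}F\le27nR_n.$$

Since $|g_i-t_if_i|\le f_i/m$, the same integral formed with $\mathbf g-\Lambda\mathbf f$ is at most $N/(\tau m^2)\le1$. Hence $\mathbf v=\Lambda\mathbf f-\bar d\mathbf f$ satisfies

$$\int\frac{\mathbf v^\top V^{-1}\mathbf v}F\le54\,T_n. \tag{3.7}$$

We now eliminate $\bar d$. Put

$$Y=\int\frac{(V^{-1/2}\mathbf v)(V^{-1/2}\mathbf f)^\top}F,\qquad A=V^{-1/2}\Lambda V^{1/2}.$$

In $L^2(1/F)$, the coordinates of $V^{-1/2}\mathbf f$ have Gram matrix $V^{-1/2}\Gamma V^{-1/2}\le I$. Bessel's inequality, applied to each row of $Y$, and (3.7) give $\|Y\|_F^2\le54T_n$. The matrix $\int\bar d\,\mathbf f\mathbf f^\top/F$ is symmetric, and $\Lambda\Gamma-\Gamma\Lambda=\Lambda V-V\Lambda$. Therefore

$$Y-Y^\top=V^{-1/2}(\Lambda V-V\Lambda)V^{-1/2}=A-A^\top.$$

The eigenvalues of $A$ are the $t_i$, so Lemma 3.3 applies with $\gamma^2\le108T_n$.

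Finally,

$$\sum_i\omega_iP(t_i)=(V^{1/2}\omega)^\top P(A)\,V^{-1/2}\mathbf 1. \tag{3.8}$$

We have $|V^{-1/2}\mathbf 1|^2=N/(1+\tau)\le4m$. Also $F\ge m(f_G+f_{G'})$ and $|\omega|^2\le2/m$, so that

$$|V^{1/2}\omega|^2=\int\frac{(f_G-f_{G'})^2}F+\tau|\omega|^2\le\frac2m\{H^2(f_G,f_{G'})+\tau\}.$$

These estimates bound the absolute value of (3.8) by the right side of (3.6). The difference between (3.8) and $\int P\,d(Q_G-Q_{G'})$ is at most $2\|P'\|/m$, which is absorbed by the term $j=1$. ∎

We can now prove the main result.

THEOREM 3.2. *There is an absolute constant $C$ such that, for every dominated family, every measurable $\lambda:\Omega\to[0,1]$ and every $n\ge2$,*

$$D_n\le\frac C{\log n}\,\log\Big(1+\sqrt{\frac{1+nR_n}{\log n}}\Big). \tag{3.9}$$

PROOF. Put

$$L=\log n,\qquad z=1+(T_n/L)^{1/2},\qquad k=\lfloor cL/\log z\rfloor,$$

where $c$ will be fixed below. If $k=0$, then (3.9) follows from $D_n\le1$. Otherwise it suffices to prove $D_n\le C/k$. Note that $k\le CL^{3/2}$, because $T_n\ge1$.

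Fix $\phi\in\mathscr L$ and take $P$ from Lemma 3.2. The sum in (3.6) is at most

$$Cz^k\sum_{j\le k}\frac{(42kT_n^{1/2}/z)^j}{(j!)^{3/2}}\le Cz^k\exp\{\tfrac32(42kT_n^{1/2}/z)^{2/3}\}.$$

Here we used $\sum b_j^{3/2}\le(\sum b_j)^{3/2}$ for nonnegative $b_j$. Now $z^k\le n^c$, and $(z-1)/z\le\log z$ gives $kT_n^{1/2}/z\le cL^{3/2}$. Fix $c$ so small that the sum is at most $Cn^{1/20}$.

Since $H(f_G,f_{G'})\le n^{1/4}\|f_G-f_{G'}\|_1+n^{-1/4}$ and $n^{-1/5}\le C/k$, we obtain, for all $G,G'$,

$$\int\phi\,d(Q_G-Q_{G'})\le\varepsilon+b\|f_G-f_{G'}\|_1,\qquad \varepsilon=C/k,\quad b=Cn^{3/10}. \tag{3.10}$$

We turn (3.10) into an estimator by duality, in the manner of Donoho and Liu (1991). The pairs $\big(f_G-f_{G'},\int\phi\,d(Q_G-Q_{G'})\big)$ form a convex subset of $L^1\times\mathbb R$. It is disjoint from the open convex set $\{(u,s):s>\varepsilon+b\|u\|_1\}$. By the Hahn–Banach theorem, a nonzero continuous linear functional separates the two sets and is bounded below on the second. After scaling, such a functional has the form $s-\int\psi u$ with $|\psi|\le b$, and its infimum on the second set is $\varepsilon$.

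Consequently $\int\phi\,dQ_G-\int\psi f_G$ varies by at most $\varepsilon$ as $G$ varies. Adding a constant to $\psi$ gives a function $\psi_\phi$, with values in an interval of length $2b$, such that

$$\Big|\int\phi\,dQ_G-\int\psi_\phi f_G\Big|\le\varepsilon\qquad\text{for every }G.$$

The $2^k$ members of $\mathscr L$ having slope $1$ or $-1$ on each interval $[(i-1)/k,i/k]$ form a $2/k$-net in the uniform norm. Let $Q_n$ minimize the maximum over this net of $|\int\phi\,dQ-n^{-1}\sum_j\psi_\phi(x_j)|$. Comparing with $Q_G$, and using Hoeffding's inequality for the $2^k$ sample means, we get

$$E\,W(Q_n,Q_G)\le4/k+2\varepsilon+Cb(k/n)^{1/2}\le C/k.\qquad∎$$

The first corollary is immediate from (3.9) and $\log(1+u)\le u$.

COROLLARY 3.2.1. *For $n\ge2$,*

$$1+nR_n\ge c\,D_n^2(\log n)^3. \tag{3.11}$$

*If $R_n=O((\log n)^a/n)$, then $D_n=O((\log n)^{(a-3)/2})$ for $0\le a\le1$, and $D_n=O(\log\log n/\log n)$ for $a>1$.*

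For the second corollary, let $J\subset\Omega$ be a compact interval. Say that the family has *approximation rate $\delta_k$* in a given norm if, for all large $k$, some linear space of dimension less than $k$ contains a point within $\delta_k$ of each $f(\cdot\mid\theta)$, $\theta\in J$. In this corollary and its proof, constants may depend on the problem.

COROLLARY 3.2.2. *Let $\lambda$ be continuous and not constant on $J$.*

(i) *If the approximation rate in $L^1$ is $Ce^{-ck^\alpha}$, where $2/3<\alpha\le1$, then $nR_n\ge c(\log n)^{3-2/\alpha}$ for all large $n$.*

(ii) *Let $f_0=f(\cdot\mid\theta_0)$ be positive, with $\theta_0\in J$. If the approximation rate in $L^2(1/f_0)$ is $C^kk^{-\kappa k}$, where $\kappa>0$, then $nR_n\ge c(\log n/\log\log n)^{1+2\kappa}$ for all large $n$.*

PROOF. Restrict the priors to $J$, and rescale $\lambda$ so that $\lambda(J)=[0,1]$. Choose $k+1$ points of $J$ at which $\lambda$ takes the values $0,1/k,\dots,1$. There is a signed measure on these points, of total variation norm 2, which annihilates both the constant function and the approximations to the densities. Indeed, this imposes at most $k$ linear conditions. Its positive and negative parts are priors $G,G'$ with disjoint supports, and

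$$W(Q_G,Q_{G'})\ge1/k,\qquad \|f_G-f_{G'}\|\le2\delta_k$$

in the given norm.

In case (i), take $k$ of order $(\log n)^{1/\alpha}$ such that $2\delta_k\le1/n$. The laws of the two samples are within $1/2$ in total variation. Le Cam's two-point bound gives $D_n\ge1/(4k)$, and (3.11) applies.

In case (ii), let $P$ be a polynomial of degree at most $k$ with $|P(i/k)|\le1$ for all $i$, equal to 1 on the support of $Q_G$ and to $-1$ on that of $Q_{G'}$. Lagrange's formula bounds $|P|$ by $(6k)^k/k!\le(6e)^k$ on the disc of radius 2 about 0. Hence $\|P^{(j)}\|\le j!(6e)^k$.

Average each of $G,G'$ with the point mass at $\theta_0$. For the resulting priors, the left side of (3.6) equals 1 and the Hellinger distance is at most $\delta_k$. Let $k$ be the largest integer with $k^{\kappa k}\le n^{1/4}$. Then (3.6) gives

$$1\le C^kk^{-\kappa k}\sum_{j\le k}(T_n^j/j!)^{1/2}\le C^kk^{-\kappa k}\max(1,T_n/k)^{k/2}.$$

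Thus $T_n\ge ck^{1+2\kappa}$ for large $n$, and $k$ is of order $\log n/\log\log n$. ∎

Part (i) holds with $\alpha=1$ whenever $\theta\mapsto f(\cdot\mid\theta)$ extends to an analytic $L^1$-valued map on a complex neighborhood of $J$, as one sees by truncating its Chebyshev series. The bound $R_n\ge c(\log n)/n$ therefore holds in every one-parameter exponential family, with $J$ interior to the natural parameter space. It also holds in the Cauchy, Student and logistic location families.

For normal and Poisson means, the Hermite and Charlier expansions give (ii) with $\kappa=1/2$. For $\lambda$ linear in the mean, this is the lower bound of Polyanskiy and Wu (2021), which is known to be attained. Hence, in these two models on a compact interval, no continuous nonconstant function has minimax regret of smaller order than the mean itself.

**4. An example.** Let $x,\theta\in[0,\pi]$, with dominating measure $dx/\pi$. Take $s_0=1$, $0<s_k\le s_{k-1}/3$ and $0<\sigma\le1$, and put

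$$f(x\mid\theta)=1+\sum_{k\ge1}s_k\cos k\theta\cos kx,\qquad \lambda(\theta)=\sigma(1+\cos\theta)/2.$$

Then $1/2\le f\le3/2$. With $c_k=\int\cos k\theta\,dG$,

$$f_G(x)=1+\sum_{k\ge1}s_kc_k\cos kx,$$

$$\int\cos\theta\,f(x\mid\theta)\,dG=c_1+\tfrac12\sum_{k\ge1}s_k(c_{k-1}+c_{k+1})\cos kx.$$

For $k\ge1$, estimate $c_k$ by $2(ns_k)^{-1}\sum_j\cos kx_j$, truncated to $[-1,1]$. The mean squared error is at most $4\min\{1,(ns_k^2)^{-1}\}$. Substitute these estimates in both series and take the ratio. The estimated denominator is at least $1/2$, so Parseval's identity gives

$$R_n\le C\sigma^2\sum_{k\ge1}s_{k-1}^2\min\{1,(ns_k^2)^{-1}\}\le\frac{C\sigma^2}n\sum_{k=1}^{k_n}\Big(\frac{s_{k-1}}{s_k}\Big)^2, \tag{4.1}$$

where $k_n$ is the least $k\ge1$ with $ns_k^2\le1$.

For a lower bound, let $G_\pm$ have densities $(1\pm\cos k\theta)/\pi$. Their marginals $1\pm\frac12s_k\cos kx$ satisfy $H^2\le s_k^2/4$, and

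$$W(Q_{G_+},Q_{G_-})=\frac\sigma{\pi k}\int_0^\pi|\sin k\theta|\sin\theta\,d\theta\ge\frac\sigma{\pi k}.$$

The two-point bound with $k=k_n$ gives

$$D_n\ge\frac\sigma{4\pi k_n}. \tag{4.2}$$

We make three choices of the constants.

(a) Fix $n\ge3$ and $1\le T\le n$, and let $y=(T/\log n)^{1/2}$. Take $z=3\max(1,y)$, $s_k=z^{-k}$ and $\sigma=c\min(1,y)$. Then $k_n\le C\log n/\log z$. If $c$ is small, (4.1) gives $nR_n\le T$. Together with (4.2) and Theorem 3.2, this shows that

$$\sup\{D_n:\ nR_n\le T\}\asymp\frac1{\log n}\log\Big(1+\sqrt{\frac T{\log n}}\Big).$$

The supremum is over all dominated families and all $\lambda$ with values in $[0,1]$, and the implied constants are absolute.

(b) Let $a\ge1$, $\sigma=1$ and $s_{k-1}/s_k=3k^{(a-1)/2}$. Then $nR_n=O((\log n)^a)$. The index $k_n$ is of order $\log n$ if $a=1$, and of order $\log n/\log\log n$ if $a>1$. By (4.2), these fixed problems attain the rates of Corollary 3.2.1.

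(c) Let $0<q<1$, $\sigma=1$ and $s_k=\exp(-bq^{-k})$ for $k\ge1$, with $b$ large. Then $s_{k-1}=s_k^q$ for $k\ge2$. With $y_k=ns_k^2$, the corresponding term in the first sum of (4.1) is $n^{-q}\min(y_k^q,y_k^{q-1})$. The $y_k$ decrease at least geometrically, so $R_n=O(n^{-q})$. By (4.2), $D_n$ is at least of order $1/\log\log n$.

In the same family, consider the estimation of $\lambda^t$ for a fixed $t\ge1$. For $k>t$, the numerators of the Bayes estimators under $G_+$ and $G_-$ differ by a cosine series in which $\cos(k-t)x$ has coefficient $4^{-t}s_{k-t}$. The denominators differ by at most $s_k=o(s_{k-t})$. The $L^2$ distance between the two Bayes estimators is therefore at least of order $s_{k-t}=s_k^{q^t}$. Along $n=\lfloor s_k^{-2}\rfloor$, the two-point bound shows that the minimax regret is at least of order $n^{-q^t}$. The exponents in Corollary 3.1.1 are thus best possible as well.

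It remains to show that boundedness of $\lambda$ cannot be replaced by the condition $\int\lambda^2\,dG<\infty$ used by Lin (1975). We adapt Stieltjes' example of an indeterminate moment problem. Let

$$f(x\mid\theta)=\beta(\theta)e^{-x^2-\theta x},\qquad x\in\mathbb Z,\quad\theta\in\mathbb R,\qquad \lambda(\theta)=e^{-\theta}.$$

Then $g_G(x)=e^{2x+1}f_G(x+1)$. With $f_n$ the empirical frequencies, put

$$d_n(x)=\frac{e^{2x+1}f_n(x+1)}{\max\{f_n(x),n^{-1/8}\}}\,1\{|x|\le\log\log n\}.$$

Replacing $f_n$ by $f_G$ changes this function by $O(n^{-1/2}\log^4n)$ in mean square, uniformly in $x$. The resulting function lies between 0 and $d_G$ and tends to $d_G$ pointwise. By dominated convergence, $B_n\to B(G)$ whenever $\int\lambda^2\,dG<\infty$.

Now consider the two priors with densities proportional to $(1\pm\sin2\pi\theta)e^{-\theta^2/2}/\beta(\theta)$. Since $1/\beta(\theta)\le Ce^{\theta^2/4}$, both are proper and give $\lambda$ finite moments of every order. They have the same marginal, because $\int e^{-\theta x-\theta^2/2}\sin2\pi\theta\,d\theta=0$ for every integer $x$. Thus, for an unbounded $\lambda$, asymptotic optimality is possible even when the prior law of $\lambda$ is not identifiable.
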